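# ROBUST TRUSS TOPOLOGY DESIGN WITH AN OPTIMAL NUMBER OF BARS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constant factors, how many bars a nearly optimal robust truss needs in the worst case. The model is that of Ben-Tal and Nemirovski: the bar volumes are nonnegative with a given sum, and the largest compliance over a set of loads is minimized. For $n$ degrees of freedom, a $q$-dimensional ellipsoid of loads centered at the origin, and relative accuracy $\varepsilon\in(0,1]$, the answer is $n\min\{q,\varepsilon^{-1}\}+q\min\{q,\varepsilon^{-2}\}$. We also find the answer for a union of any number of such ellipsoids. A truss of this size is recovered deterministically from a solution of the semidefinite reformulation of the problem. The matching lower bounds hold for planar trusses of a single material, with all pair connections of the nodes allowed.

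**Key words.** truss topology design, robustness, semidefinite programming, sparsification, discrepancy

**AMS subject classifications.** 90C22, 90C17, 74P05

## 1. Introduction.

In truss topology design (TTD), a given amount of material is distributed among a large number of tentative bars so as to make the structure as rigid as possible. Ben-Tal and Nemirovski [4] proposed to measure rigidity by the worst compliance over an ellipsoid of loads. Their main theorem [4, Theorem 5.2] turns any feasible solution of a certain semidefinite program, with objective value $\lambda$, into a truss of worst-case compliance at most $\lambda$.

The theorem does not limit the number of bars in this truss, and a solution taken from the central path uses every tentative bar. In the engineering literature, simpler structures are sought by adding complementarity or cardinality constraints, at the price of convexity [12, 13]. Two general guarantees are available for a structure with $n$ degrees of freedom and a $q$-dimensional ellipsoid. Carathéodory's theorem gives an optimal truss with at most $nq+1$ bars. Spectral sparsification [3, 8] gives a truss within a factor $1+\varepsilon$ of optimal with $O(n/\varepsilon^2)$ bars.

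We show that both guarantees can be too large by a power of $n$ at the same time, and we find the correct order. Let the set of loads be a union of $K$ ellipsoids centered at the origin, each of dimension at most $q\le n$. For $0<\varepsilon\le1$ put
$$r=\min\{n,Kq\},\qquad \kappa=\ln(1+K\varepsilon/n),$$
$$B(n,q,K,\varepsilon)=n\min\Big\{r,\frac1\varepsilon\Big\}+\min\Big\{n^2,\ Kq^2,\ \frac r{\varepsilon^2},\ \frac n\varepsilon\sqrt{q+\kappa}\Big\},\tag{1.1}$$
and put $B(n,q,K,0)=nr$. We prove that a feasible solution of value $\lambda$ can be converted into a truss of the same volume with $O(B)$ bars and worst-case compliance at most $(1+\varepsilon)\lambda$. We also prove that, for all values of the four parameters, there is a planar problem of at most this size in which every truss within a factor $1+\varepsilon$ of optimal has $\Omega(B)$ bars. In the setting of [4], which is $K=1$,
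$$B=n\min\{q,\varepsilon^{-1}\}+q\min\{q,\varepsilon^{-2}\}.\tag{1.2}$$
For example, when $q=n^{2/3}$ and $\varepsilon=n^{-1/3}$, both earlier guarantees are of order $n^{5/3}$, while the correct order is $n^{4/3}$.

Section 2 fixes the model, recalls its semidefinite form, and relates (1.1) to earlier work. Section 3 gives a rule which deletes a quarter of the bars while controlling three kinds of error. Repeating the rule, we obtain in section 4 the strengthened recovery theorem (Theorem 4.2). The lower bound (Theorem 5.4) is proved in section 5. Section 6 illustrates the bound, and section 7 discusses its limits.

## 2. Robust truss design with few bars.

### 2.1. The design problem.

A ground structure with $n$ degrees of freedom and $m$ tentative bars is described by vectors $b_1,\dots,b_m\in R^n$. A *truss* is a vector of bar volumes from
$$T=\Big\{t\in R^m\mid t\ge0,\ \sum_it_i=V\Big\}.$$
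Its *number of bars* is the number of its nonzero entries. Its stiffness matrix and its compliance under a load $f\in R^n$ are
$$A(t)=\sum_it_ib_ib_i^T,\qquad c_f(t)=\sup_{x\in R^n}\big[2f^Tx-x^TA(t)x\big].\tag{2.1}$$
If $A(t)x=f$, then $c_f(t)=f^Tx$. If $f\notin\operatorname{Im}A(t)$, then $c_f(t)=+\infty$. The ground structure is assumed to be *well posed*, that is, $\sum_ib_ib_i^T$ is positive definite.

Given $n\times q$ matrices $Q_1,\dots,Q_K$, let
$$M=\bigcup_{j=1}^K\{Q_je\mid e\in R^q,\ e^Te\le1\}.$$
We consider the problem

$(\mathrm{TD}_K)$: *minimize $c^M(t)=\sup_{f\in M}c_f(t)$ over $t\in T$.*

Its optimal value is $c^*$. A truss is *$\varepsilon$-optimal* if $c^M(t)\le(1+\varepsilon)c^*$. The case $K=1$ is the robust problem of [4], and the case $q=1$ is the classical multiload problem.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\preceq$ denotes the semidefinite order.

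### 2.2. Semidefinite form of $(\mathrm{TD}_K)$.

Writing the program $(\mathrm{TD}^*_{\rm fn})$ of [4] once for each ellipsoid, with common bar volumes, we get
$$
(\mathrm{TD}^*_K)\qquad
\begin{array}{ll}
\min&\lambda\\[2pt]
\text{s.t.}&\displaystyle\sum_iL_{ij}=\lambda I_q,\quad\sum_ib_id_{ij}^T=Q_j,\qquad j=1,\dots,K,\\[8pt]
&\displaystyle\sum_it_i=V,\qquad\begin{pmatrix}L_{ij}&d_{ij}\\ d_{ij}^T&t_i\end{pmatrix}\succeq0\quad\text{for all }i,j.
\end{array}
$$
Here the $L_{ij}$ are symmetric $q\times q$ matrices and $d_{ij}\in R^q$. Theorem 5.2 of [4], applied to each $j$, states that every feasible solution satisfies
$$t\in T,\qquad c^M(t)\le\lambda.\tag{2.2}$$
Conversely, let (2.2) hold and solve $A(t)X_j=Q_j$. Then
$$d_{ij}=t_iX_j^Tb_i,\qquad L_{ij}=t_iX_j^Tb_ib_i^TX_j+m^{-1}\big(\lambda I_q-X_j^TA(t)X_j\big)$$
is feasible. Hence the optimal value of $(\mathrm{TD}_K^*)$ is $c^*$.

### 2.3. Counting bars: Earlier results.

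The classical bound is as follows. For its counterpart in the design of experiments, see [18, Chapter 8].

LEMMA 2.1. *Let $t\in T$ and $c^M(t)<\infty$. There is $t'\in T$, using at most $nr+1$ of the bars of $t$, such that $c_f(t')=c_f(t)$ for all $f$ in the linear span of $M$.*

*Proof.* The span has a basis $A(t)x_1,\dots,A(t)x_{r'}$ with $r'\le r$. Consider the system
$$A(t')x_k=A(t)x_k\quad(k\le r'),\qquad\sum_it'_i=V,\qquad t'\ge0,$$
where $t'$ is supported on the bars of $t$. It is feasible and has at most $nr+1$ equations. Any basic feasible solution has the required properties, and one can be found from $t$ by Gaussian elimination. ∎

Batson, Spielman, and Srivastava [3] approximate the whole matrix $A(t)$ within factors $1\pm\varepsilon$ using $O(n/\varepsilon^2)$ terms, and the total weight can be preserved [8]. Together with Lemma 2.1, this gives
$$O\big(n\min\{r,\varepsilon^{-2}\}\big)\tag{2.3}$$
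bars. We have not found a better general bound for $(\mathrm{TD}_K)$ in the literature.

The closest related results concern sparsification of graphs and matrices.

(i) Jambulapati and Sidford [11] observed that, to approximate a quadratic form of the inverse matrix within $\varepsilon$, one needs spectral accuracy only $\sqrt\varepsilon$, together with accuracy $\varepsilon$ along one vector. We use this idea in (4.4).

(ii) Lau, Wang, and Zhou [14] and Friedland [9] sparsify while preserving linear equations. Cohen, Nelson, and Woodruff [7] give bounds in terms of stable rank. Two of the upper estimates in (1.1), namely $n/\varepsilon+Kq^2$ and $n/\varepsilon+r/\varepsilon^2$, can also be derived by combining these results with (i).

(iii) For graph Laplacians, subgraphs with $n\varepsilon^{-1}\operatorname{polylog}n$ edges preserve the quadratic form along a given vector with high probability [6, 10]. For unweighted graphs and $K$ given vectors, [14, Theorem 1.5] has the bound $O(n\varepsilon^{-1}\log^3n\cdot\max\{1,\sqrt{\log(K/n)}\})$. These arguments decompose the graph. The last term of (1.1) holds for arbitrary vectors $b_i$ and for subspaces, without additional logarithms.

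(iv) The subspace sparsifiers of Li and Schild [16] contract edges of a graph, an operation which $(\mathrm{TD}_K)$ does not allow.

(v) Lower bounds of order $n/\varepsilon^2$ are known for two-sided approximation of a given graph [2, 3, 5]. We need bounds which hold under a one-sided requirement on a few subspaces, against all designs of the given volume. Disjoint unions of small bipartite graphs, on which our examples are built, appear in [2].

## 3. Deriving a rule for deleting bars.

We shall multiply the volumes by factors $1+\xi_i$, where $|\xi_i|\le1$ and many $\xi_i$ equal $-1$. This scheme is due to Reis and Rothvoss [19]. The vector $\xi$ is found by a deterministic walk, as in [14, 17], with the potential of [1, 3]. The exponential weights and the freezing of large values follow Levy, Ramadas, and Rothvoss [15]. What takes the place of graph decomposition is the restriction (3.7) of the walk to directions in which the matrix changes little in Frobenius norm.

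### 3.1. Two auxiliary facts.

LEMMA 3.1. *Let $G$ be a positive semidefinite quadratic form on a Euclidean space, and let $k,\tau,s>0$.*

(i) *If $\operatorname{Tr}G\le\tau$, then $G(h)\le\tau|h|^2/k$ on a subspace of codimension at most $k$.*

(ii) *If the space is $R^N$, with standard basis $e_i$, and $\sum_i\sqrt{G(e_i)}\le s$, then $G(h)\le(s/k)^2|h|^2$ on a subspace of codimension at most $2k$.*

*Proof.* At most $k$ eigenvalues of $G$ exceed $\tau/k$, which gives (i). In (ii), at most $k$ indices have $\sqrt{G(e_i)}>s/k$. On the span of the other basis vectors, the trace of $G$ is at most $s^2/k$. Apply (i) there. ∎

For $\beta>0$ and a symmetric $p\times p$ matrix $Y$, let
$$\varphi_\beta(Y)=\min_{u>\lambda_{\max}(Y)}\big[u+\beta^2\operatorname{Tr}(uI-Y)^{-1}\big].$$
The expression in brackets is strictly convex in $u$ and tends to infinity at both ends of the interval. Let $u$ be its minimizer, and put $Z=\beta(uI-Y)^{-1}$. The optimality condition gives the first of the relations
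$$\operatorname{Tr}Z^2=1,\qquad0\prec Z\preceq I,\qquad\operatorname{Tr}Z\le\sqrt p,\tag{3.1}$$
and the others follow from it.

LEMMA 3.2 (cf. [14]). *For symmetric $Y$ and $E$,*
$$\varphi_\beta(Y)\ge\lambda_{\max}(Y),\qquad\varphi_\beta(0)=2\beta\sqrt p,\qquad|\varphi_\beta(Y+E)-\varphi_\beta(Y)|\le\|E\|.$$
*If $\|E\|\le\beta/2$, then*
$$\varphi_\beta(Y+E)\le\varphi_\beta(Y)+\operatorname{Tr}(Z^2E)+\frac2\beta\|ZEZ^{1/2}\|_F^2.\tag{3.2}$$

*Proof.* The first two statements are immediate. The third holds because $\varphi_\beta$ is monotone in the semidefinite order and $\varphi_\beta(Y+aI)=\varphi_\beta(Y)+a$.

For (3.2), put $F=\beta^{-1}Z^{1/2}EZ^{1/2}$, so that $\|F\|\le1/2$. Then $uI-Y-E$ is positive definite, and
$$(uI-Y-E)^{-1}=\beta^{-1}Z^{1/2}(I-F)^{-1}Z^{1/2}\preceq\beta^{-1}Z^{1/2}(I+F+2F^2)Z^{1/2}.$$
Take traces, and use this $u$ in the definition of $\varphi_\beta(Y+E)$. ∎

### 3.2. One deletion step.

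Put $C_0=15000$.

PROPOSITION 3.3. *Let $N\ge40$, and let $a_1,\dots,a_N\in R^n$ satisfy $\sum_ia_ia_i^T\preceq I$. Put $Y(\xi)=\sum_i\xi_ia_ia_i^T$. Let $U_0$ be an $n\times r$ matrix and $U_1,\dots,U_K$ be $n\times q$ matrices, all of norm at most $1$. Let $H\subset R^N$ be a subspace of codimension at most $N/40$. Then there is $\xi\in H\cap[-1,1]^N$, with at least $N/4$ coordinates equal to $-1$, such that*
$$\|Y(\xi)\|\le C_0\sqrt{n/N},\qquad\|U_0^TY(\xi)U_0\|\le C_0\sqrt{r/N},\tag{3.3}$$
$$\|U_j^TY(\xi)U_j\|\le C_0\frac nN\sqrt{q+\ln(1+K/N)},\qquad j=1,\dots,K.\tag{3.4}$$

*Proof.* Set
$$k=\frac N{40},\qquad\beta=\frac1{\sqrt N},\qquad\eta=\sqrt{q+\ln(1+K/N)},\qquad\delta=\frac12\min\{\beta,\eta^{-1}\}.$$

*The walk.* Start at $\xi=0$, and call a coordinate *saturated* if it equals $\pm1$. While fewer than $N/2$ coordinates are saturated, choose a nonzero direction which lies in $H$, vanishes on the saturated coordinates, is orthogonal to $\xi$, and satisfies the homogeneous linear conditions (a), (b), (c) below. Let $h$ be the longest step in this direction with $|h|\le\delta$ and $\xi+h\in[-1,1]^N$. Replace $\xi$ by $\xi+h$.

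By orthogonality, at every stage
$$\sum_{\rm steps}|h|^2=|\xi|^2\le N.\tag{3.5}$$
Each step has length $\delta$ or saturates a new coordinate. So there are at most $N+N/\delta^2$ steps. We now describe the conditions, and then verify that a direction exists.

(a) *Conditions ensuring (3.3).* Consider any of the four maps $\widetilde Y(\xi)=\pm U^TY(\xi)U$, where $U=I_n$ or $U=U_0$. Let $p\in\{n,r\}$ be the size of this matrix, and put $\tilde a_i=U^Ta_i$. Let $Z$ be the matrix associated with $\varphi_\beta(\widetilde Y(\xi))$. The form $G(h)=\|Z\widetilde Y(h)Z^{1/2}\|_F^2$ has
$$G(e_i)=(\tilde a_i^TZ^2\tilde a_i)(\tilde a_i^TZ\tilde a_i).$$
Since $\sum_i\tilde a_i\tilde a_i^T\preceq I$, the Cauchy inequality and (3.1) give
$$\sum_i\sqrt{G(e_i)}\le(\operatorname{Tr}Z^2\cdot\operatorname{Tr}Z)^{1/2}\le p^{1/4}.$$
We require that $h$ lie in the subspace given by Lemma 3.1(ii), and that $\operatorname{Tr}(Z^2\widetilde Y(h))=0$. For the four maps together, this makes at most $8k+4$ equations.

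We have $\|\widetilde Y(h)\|\le\max_i|h_i|\le\beta/2$. By (3.2), a step increases $\varphi_\beta(\widetilde Y(\xi))$ by at most $2\sqrt p\,|h|^2/(\beta k^2)$. By (3.5), throughout the walk
$$\lambda_{\max}(\widetilde Y(\xi))\le2\beta\sqrt p+\frac{2\sqrt p\,N}{\beta k^2}=3202\sqrt{p/N}.\tag{3.6}$$
This gives (3.3).

(b) *Conditions controlling the $K$ blocks on average.* The form $\|Y(h)\|_F^2$ takes the value $|a_i|^4$ at $e_i$, and $\sum_i|a_i|^2\le n$. Lemma 3.1(ii) gives a subspace $H_0$ of codimension at most $2k$ such that
$$\|Y(h)\|_F\le\frac nk|h|,\qquad h\in H_0.\tag{3.7}$$
We require $h\in H_0$. Enumerate the maps $\pm(k/n)U_j^TY(\cdot)U_j$, $1\le j\le K$, as $Y_1,\dots,Y_{2K}$. By (3.7), each $Y_\nu$ is a contraction from $H_0$ into the $q\times q$ matrices with the Frobenius norm. Put
$$\psi_\nu(\xi)=\varphi_1(Y_\nu(\xi)),\qquad\Psi(\xi)=\sum_\nu e^{\eta\psi_\nu(\xi)}.$$
Let $Z_\nu$ be the matrix associated with $\varphi_1(Y_\nu(\xi))$, and define
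$$\alpha_\nu(h)=\operatorname{Tr}(Z_\nu^2Y_\nu(h)),\qquad G_\nu(h)=\|Z_\nu Y_\nu(h)Z_\nu^{1/2}\|_F^2.$$

Let $h\in H_0$ and $|h|\le\delta$. Then $\|Y_\nu(h)\|\le1/2$, $|\eta\alpha_\nu|\le1/2$, and $2\eta G_\nu\le1/2$. Therefore (3.2) gives
$$e^{\eta[\psi_\nu(\xi+h)-\psi_\nu(\xi)]}\le e^{\eta\alpha_\nu}+e^{\eta\alpha_\nu}(e^{2\eta G_\nu}-1)\le1+\eta\alpha_\nu+\eta^2\alpha_\nu^2+8\eta G_\nu.$$

On the space of all $q\times q$ matrices $E$, the forms $(\operatorname{Tr}Z_\nu^2E)^2$ and $\|Z_\nu EZ_\nu^{1/2}\|_F^2$ have traces
$$\operatorname{Tr}Z_\nu^4\le1\qquad\text{and}\qquad\operatorname{Tr}Z_\nu^2\cdot\operatorname{Tr}Z_\nu\le\sqrt q\le\eta.$$
Composition with a contraction does not increase the trace of a positive semidefinite form. Hence the form
$$\sum_\nu e^{\eta\psi_\nu(\xi)}\big[\eta^2\alpha_\nu(h)^2+8\eta G_\nu(h)\big]$$
has trace at most $9\eta^2\Psi(\xi)$ on $H_0$. We require that $h$ lie in the subspace of $H_0$ given by Lemma 3.1(i) for this form, and that $\sum_\nu e^{\eta\psi_\nu(\xi)}\alpha_\nu(h)=0$. Including $h\in H_0$, this makes at most $3k+1$ equations.

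Under these conditions $\Psi(\xi+h)\le(1+9\eta^2|h|^2/k)\Psi(\xi)$. By (3.5), throughout the walk
$$\Psi(\xi)\le2Ke^{2\eta\sqrt q}e^{360\eta^2}\le2Ke^{362\eta^2}.\tag{3.8}$$

(c) *Conditions ensuring (3.4).* Call $\nu$ *critical* if $\psi_\nu(\xi)>368\eta$. We require $Y_\nu(h)=0$ for every critical $\nu$. Since
$$e^{6\eta^2}\ge e^{6q}K/N\ge80q^2K/N,$$
inequality (3.8) shows that at most $2Ke^{-6\eta^2}\le k/q^2$ indices are critical. So this requirement makes at most $k$ equations.

Initially $\psi_\nu=2\sqrt q\le368\eta$. A step changes $\psi_\nu$ by at most $1/2$, and leaves it unchanged if $\nu$ is critical. Thus always $\psi_\nu\le369\eta$, whence $\|U_j^TY(\xi)U_j\|\le369\eta n/k$. This gives (3.4).

*Existence of a direction.* Membership in $H$, orthogonality to $\xi$, and (a)–(c) amount to at most
$$k+1+(8k+4)+(3k+1)+k=13k+6\le19k<N/2$$
equations. Fewer than $N/2$ further equations come from the saturated coordinates. Hence a nonzero direction exists.

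The walk therefore ends with at least $N/2$ saturated coordinates. Replacing $\xi$ by $-\xi$ if necessary, we make at least $N/4$ of them equal to $-1$. ∎

## 4. Recovering a sparse truss.

Fix $t\in T$ with $c^M(t)<\infty$, and put $A=A(t)$. Let $P$ be the square root of the pseudoinverse of $A$. The image of $A$ contains $M$ and all $b_i$ with $t_i>0$. For a truss $t'$ which uses only bars of $t$, put
$$\Delta(t')=P\,[A(t')-A]\,P,\qquad\text{so that}\qquad A(t')=A^{1/2}(I+\Delta(t'))A^{1/2}.\tag{4.1}$$

For $j\ge1$, let the columns of $U_j$ form an orthonormal basis of $\operatorname{Im}(PQ_j)$. Let the columns of $U_0$ form an orthonormal basis of the sum of these subspaces. We append zero columns so that $U_j$ has $q$ columns and $U_0$ has $r$ columns. Put $C_1=16C_0$ and $C=4C_1^2$.

PROPOSITION 4.1. *Let $N_*\ge Cn$. Suppose that at most $N_*/40$ linear forms of the bar volumes are given, one of them being the total volume. Then there is a truss $t'$, using at most $N_*$ of the bars of $t$, on which these forms have the same values as on $t$, and such that $\Delta=\Delta(t')$ satisfies*
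$$\|\Delta\|\le C_1\sqrt{n/N_*}\le\tfrac12,\qquad\|U_0^T\Delta U_0\|\le C_1\sqrt{r/N_*},\tag{4.2}$$
$$\|U_j^T\Delta U_j\|\le C_1\frac n{N_*}\sqrt{q+\ln(1+K/N_*)},\qquad j=1,\dots,K.\tag{4.3}$$

*Proof.* Start with $t'=t$. Suppose that the current truss $t'$ has $N>N_*$ bars and $\|\Delta(t')\|\le1/2$. For its bars put $a_i=\sqrt{t_i'/2}\,Pb_i$. Then
$$\sum_ia_ia_i^T=\tfrac12\big(PAP+\Delta(t')\big)\preceq I.$$
Let $H$ consist of those $\xi$ for which the given forms vanish at the vector $(t_i'\xi_i)_i$. Apply Proposition 3.3 and replace $t_i'$ by $(1+\xi_i)t_i'$. The volumes stay nonnegative, the forms keep their values, at most $3N/4$ bars remain, and $\Delta$ changes by $2Y(\xi)$.

Let $N_1,N_2,\dots$ be the numbers of bars at the start of the rounds performed so far. They all exceed $N_*$, and $N_{l+1}\le3N_l/4$. Hence
$$\sum_lN_l^{-1/2}\le8N_*^{-1/2},\qquad\sum_lN_l^{-1}\le4N_*^{-1}.$$
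Summing (3.3) and (3.4), we get (4.2) and (4.3) after every round. In particular $\|\Delta\|\le1/2$ persists, and we can continue until at most $N_*$ bars remain. ∎

In the next statement, operations are counted in exact real arithmetic. Elementary functions, symmetric eigenvalue decompositions, and the one-dimensional minimization defining $\varphi_\beta$ are regarded as available operations.

THEOREM 4.2. *Let $1\le q\le n$ and $0\le\varepsilon\le1$, and let $\{\lambda;L_{ij},d_{ij},t_i\}$ be a feasible solution to $(\mathrm{TD}_K^*)$. There is a truss $t'\in T$, using at most $C\cdot B(n,q,K,\varepsilon)$ of the bars of $t$, such that*
$$c_f(t')\le(1+\varepsilon)c_f(t)\qquad\text{for all }f\in\operatorname{Im}Q_1\cup\dots\cup\operatorname{Im}Q_K.$$
*Consequently $c^M(t')\le(1+\varepsilon)\lambda$, and $t'$ is $\varepsilon$-optimal if the given solution is optimal. The truss $t'$ is obtained from $t$ deterministically, in a number of operations polynomial in $m,n,K$.*

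*Proof.* By (2.2), $t\in T$ and $c^M(t)\le\lambda$. If $B\ge nr$, Lemma 2.1 proves the theorem. This covers $\varepsilon=0$. Otherwise (1.1) reads $B=n/\varepsilon+X$, where $X$ is one of
$$Kq^2,\qquad r/\varepsilon^2,\qquad(n/\varepsilon)\sqrt{q+\kappa}.$$
Apply Proposition 4.1 with $N_*=CB$. If $X=Kq^2$, preserve the total volume and all entries of the matrices $U_j^TPA(\cdot)PU_j$, $1\le j\le K$. These are $1+Kq^2\le N_*/40$ forms. In the other two cases, preserve only the total volume.

Let $f\in\operatorname{Im}Q_j$ and $v=Pf$. Then $f=A^{1/2}v$ and $c_f(t)=|v|^2$. Since $\|\Delta\|\le1/2$, relations (2.1) and (4.1) give
$$c_f(t')\le v^T(I+\Delta)^{-1}v\le|v|^2-v^T\Delta v+2\|\Delta\|^2|v|^2.\tag{4.4}$$
As $N_*\ge Cn/\varepsilon$, we have $2\|\Delta\|^2\le\varepsilon/2$ by (4.2). It remains to show that $|v^T\Delta v|\le\varepsilon|v|^2/2$. Note that $v$ lies in the images of both $U_j$ and $U_0$.

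1. If $X=Kq^2$, then $U_j^T\Delta U_j=0$.
2. If $X=r/\varepsilon^2$, then (4.2) gives $\|U_0^T\Delta U_0\|\le C_1\varepsilon/\sqrt C=\varepsilon/2$.
3. If $X=(n/\varepsilon)\sqrt{q+\kappa}$, we use $\ln(1+K/N_*)\le\kappa$. Then (4.3) gives $\|U_j^T\Delta U_j\|\le C_1\varepsilon/C\le\varepsilon/2$.

Finally, there are $O(\ln m)$ rounds. Each has $O\big(m(m+q+\ln(1+K))\big)$ steps, and a step consists of polynomially many of the operations listed above. ∎

*Remark 4.1.* The proof uses only the subspaces $\operatorname{Im}Q_j$, not the shape of the ellipsoids. Thus the same number of bars suffices for any union of $K$ sets of loads whose linear spans have dimension at most $q$. Examples are boxes and ellipsoids not centered at the origin. For such sets the starting truss $t$, of finite worst-case compliance, has to be supplied by other means.

## 5. Constructing problems which require many bars.

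A problem $(\mathrm{TD}_K)$ will be called a *planar problem of size $(n,q,K)$* if

- it comes from a well-posed planar ground structure with at most $n$ degrees of freedom;
- every pair of nodes is a tentative bar, and all bars have Young modulus $1$;
- its set of loads is a union of at most $K$ ellipsoids centered at the origin, each of dimension at most $q$.

Consider a bar of volume $t_i$ and length $\ell$ whose end nodes differ by the vector $(d_1,d_2)$. Suppose the horizontal and vertical displacements of its ends differ by $\delta x$ and $\delta z$. Its contribution to the stiffness form in (2.1) is
$$t_i\,\ell^{-4}(d_1\,\delta x+d_2\,\delta z)^2.\tag{5.1}$$

### 5.1. A planar realization of bipartite graphs.

A *panel* consists of $p$ left nodes and $p$ right nodes. Its $p^2$ left–right pairs are called *cross bars*. Take $g$ disjoint panels. For weights $w_{ij}\ge0$ on the $gp^2$ cross bars, define the symmetric matrix $L(w)$ by
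$$x^TL(w)x=\sum w_{ij}(x_i-x_j)^2,\qquad x\in R^{2gp}.$$
Let $L_0$ correspond to the weights $w_{ij}=1/p$. A cross bar is *absent* if $w_{ij}=0$.

LEMMA 5.1. *Let $0<\varepsilon\le1/2$ and $4gp\le n$. Let $E_1,\dots,E_K\subset R^{2gp}$ be subspaces of dimension at most $q$, and let $\mathcal Y\subset R^{2gp}$ be finite. There is a planar problem of size $(n,q,K)$ on the nodes of the panels with the following property. In every $\varepsilon$-optimal truss, the volumes $w$ of the cross bars satisfy $\sum w_{ij}\le gp$ and*
$$2x^TL_0y-y^TL(w)y\le1+3\varepsilon\tag{5.2}$$
*for all $y\in\mathcal Y$ and all $x\in E_1\cup\dots\cup E_K$ with $x^TL_0x\le1$.*

*Proof.* Place the nodes of panel $a$ at $(0,aD+i\rho)$ and $(1,aD+i\rho)$, $i=1,\dots,p$. Here $\rho$ will be small and $D$ large. In each panel the first left node is fixed, the first right node can move only horizontally, and the other nodes are free. There are $g(4p-3)\le n$ degrees of freedom.

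Let $V=gp$. The loads are horizontal and form the ellipsoids
$$\{L_0x\mid x\in E_j,\ x^TL_0x\le1\},\qquad j=1,\dots,K.$$
Their components at the fixed nodes are taken by the supports. Adding a constant to $y$ on a panel does not affect (5.2). So we may assume that every $y\in\mathcal Y$ vanishes at the fixed nodes.

We first bound $c^*$. Choose $\theta\in(0,1)$ with $(1-\theta)^{-3}\le1+\varepsilon$. Give each cross bar the volume $(1-\theta)/p$. Divide the remaining volume equally among the vertical bars joining consecutive nodes on one side of a panel. (If $p=1$, there are no vertical displacements, and the remainder may go to the cross bars.)

Consider a displacement with horizontal part $y$ and vertical part $z$. For small $\rho$, a cross bar has $d_1=1$, $|d_2|\le p\rho$, and $1-\theta\le\ell^{-4}\le1$. By (5.1) and the inequality $(a+b)^2\ge(1-\theta)a^2-b^2/\theta$, the cross bars contribute at least
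$$(1-\theta)^3y^TL_0y-c'\rho^2|z|^2.$$
Since $z$ vanishes at the first node of each side, the vertical bars contribute at least $c''\rho^{-2}|z|^2$. The constants $c',c''>0$ do not depend on $\rho$ or $D$. Fix $\rho$ so small that the stiffness form is at least
$$(1-\theta)^3y^TL_0y+|z|^2.$$
This form is positive definite on the admissible displacements, so the ground structure is well posed. By (2.1), the compliance under the load $L_0x$ is at most $(1-\theta)^{-3}x^TL_0x$. Hence $c^*\le1+\varepsilon$.

Now let $t$ be $\varepsilon$-optimal, so that $c^M(t)\le(1+\varepsilon)^2\le1+5\varepsilon/2$. Substitute in (2.1) the load $L_0x$ and the purely horizontal displacement $y\in\mathcal Y$. By (5.1), vertical bars contribute nothing to the stiffness form, and cross bars contribute at most $y^TL(w)y$. Every other bar joins opposite sides of different panels and has length at least $D-p\rho$. These bars contribute at most $4V|y|^2(D-p\rho)^{-4}$ in total. For large $D$ this is at most $\varepsilon/2$ for all $y\in\mathcal Y$, and (5.2) follows. ∎

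### 5.2. Two families of loads.

In the first family, every load acts on all panels at once.

LEMMA 5.2. *Let $\varepsilon>0$, $4gp\le n$, $2p-1\le Kq$, and $p\le1/(24\varepsilon)$. There is a planar problem of size $(n,q,K)$ in which every $\varepsilon$-optimal truss has at least $gp^2/2$ bars.*

*Proof.* Let $\Lambda$ be the block of $L_0$ belonging to one panel. Its kernel consists of the constant vectors, and $\Lambda\preceq2I$. Choose $x_1,\dots,x_{2p-1}\in R^{2p}$ orthogonal to the constants and orthonormal for the form $\Lambda$. With $f_k=\Lambda x_k$,
$$\sum_kx_kx_k^T=\Lambda^+,\qquad\sum_kf_kf_k^T=\Lambda,\qquad\sum_kf_kx_k^T=\Pi.$$
Here $\Lambda^+$ is the pseudoinverse and $\Pi$ is the orthoprojector onto $\operatorname{Im}\Lambda$. The vectors $\bar x_k=g^{-1/2}(x_k,\dots,x_k)$ satisfy $\bar x_k^TL_0\bar x_k=1$. Since $2p-1\le Kq$, they are covered by $K$ subspaces of dimension at most $q$.

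Given a set of absent cross bars, let $\zeta$ be their proportion among all cross bars. Let $H_a$ be the symmetric $0$–$1$ adjacency matrix of the absent bars of panel $a$. Put $\alpha=\zeta/(2p)$, and let $y_k$ have the component $g^{-1/2}(x_k-\alpha H_af_k)$ on panel $a$. There are finitely many sets of absent bars, so all these vectors form a finite set $\mathcal Y$. Take the problem given by Lemma 5.1.

Consider an $\varepsilon$-optimal truss and the vectors $y_k$ corresponding to its absent bars. For panel $a$, let $L_a$ be its block of $L(w)$, let $v_a$ be the total volume of its cross bars, and let $z_a$ be the number of its absent bars. We have four relations:
$$\operatorname{Tr}(H_a\Lambda)=-2z_a/p,\qquad\operatorname{Tr}(L_aH_a\Pi)=0,$$
$$\operatorname{Tr}(L_a\Lambda^+)=(2p-1)v_a/p,\qquad\operatorname{Tr}(H_aL_aH_a\Lambda)\le4pv_a.$$

The first is immediate. The second holds because $\Pi L_a=L_a$ and the matrices $L_a$ and $H_a$ have disjoint supports. For the third, symmetry shows that $(e_i-e_j)^T\Lambda^+(e_i-e_j)$ is the same for all cross bars. Its value is $(2p-1)/p$, since $\operatorname{Tr}(\Lambda\Lambda^+)=2p-1$. For the fourth, use $\Lambda\preceq2I$ and $|H_a(e_i-e_j)|^2\le2p$.

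Apply (5.2) to the pairs $(\bar x_k,y_k)$ and sum over $k$. Using $\sum_av_a\le gp$ and $\sum_az_a=\zeta gp^2$, we obtain
$$
\begin{aligned}
(2p-1)(1+3\varepsilon)&\ge\frac1g\sum_a\Big[2(2p-1)+\frac{4\alpha z_a}p-\frac{(2p-1)v_a}p-4\alpha^2pv_a\Big]\\
&\ge(2p-1)+4\alpha\zeta p-4\alpha^2p^2\\
&=(2p-1)+\zeta^2.
\end{aligned}
$$
Thus $\zeta^2\le6\varepsilon p\le1/4$. ∎

In the second family, the loads of interest come from displacements of small groups of nodes.

LEMMA 5.3. *Let $\varepsilon>0$ and $4gp\le n$. Let $s$ be a positive integer dividing $p$, with $p\le\sqrt s/(18\varepsilon)$. Assume that $gp^2\le S$, where either*

(i) *$2s\le q$ and $S=Kqs/4$, or*

(ii) *$S=4^{-s}K$.*

*Then there is a planar problem of size $(n,q,K)$ in which every $\varepsilon$-optimal truss has at least $gp^2/2$ bars.*

*Proof.* Since $s\le p$, the assumptions imply $\varepsilon\le1/18$. Put $\gamma=3\varepsilon$.

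Split each side of each panel into groups of $s$ nodes. A *cell* is a pair $(I,J)$ consisting of a left and a right group of the same panel. There are $gp^2/s^2$ cells. A *pattern* of a cell is a vector equal to $\pm1$ on $I\cup J$ and to $0$ elsewhere.

All patterns are covered by $K$ subspaces of dimension at most $q$. In case (i), one coordinate subspace accommodates $\lfloor q/(2s)\rfloor\ge q/(4s)$ cells, and there are at most $Kq/(4s)$ cells. In case (ii), there are at most $K$ patterns altogether.

Apply Lemma 5.1, where $\mathcal Y$ consists of the patterns $x$ with $x^TL_0x>0$, rescaled so that $x^TL_0x=1$. Taking $y=x$ in (5.2), we see that in an $\varepsilon$-optimal truss
$$x^TL(w)x\ge(1-\gamma)x^TL_0x$$
for every pattern $x$. (The inequality is trivial when $x^TL_0x=0$.)

Let $\deg(k)$ be the total volume of the cross bars at node $k$, and put $R_{ij}=w_{ij}-(1-\gamma)/p$. For a pattern of the cell $(I,J)$, the last inequality reads
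$$2\sum_{i\in I,\,j\in J}R_{ij}x_ix_j\le\sum_{k\in I\cup J}\deg(k)-2(1-\gamma)s.\tag{5.3}$$
Each node lies in $p/s$ cells, and $\sum_k\deg(k)\le2gp$. So the right-hand sides of (5.3) sum, over all cells, to at most $2\gamma gp^2/s$.

To estimate the left-hand side we use Khinchin's inequality [20]: for independent uniform signs $x_j$ and a real vector $c$,
$$\mathbf E\Big|\sum_jc_jx_j\Big|\ge|c|/\sqrt2.$$
Fix a cell. For $i\in I$, let $z_i\le s$ be the number of absent bars joining $i$ to $J$. Each absent bar has $|R_{ij}|\ge1/(2p)$. Choose the signs on $J$ at random, and then the signs on $I$ optimally. We find that for some pattern the left-hand side of (5.3) is at least
$$\sqrt2\sum_{i\in I}\frac{\sqrt{z_i}}{2p}\ge\frac1{p\sqrt{2s}}\sum_{i\in I}z_i.$$
Every cross bar belongs to exactly one cell. Summing over the cells, we conclude that the number of absent bars is at most
$$p\sqrt{2s}\cdot\frac{2\gamma gp^2}s=\frac{6\sqrt2\,\varepsilon p}{\sqrt s}\,gp^2\le\frac{\sqrt2}3\,gp^2<\frac{gp^2}2.\qquad∎$$

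### 5.3. Selection of the parameters.

THEOREM 5.4. *There is an absolute constant $c>0$ with the following property. For all integers $1\le q\le n$ and $K\ge1$, and all $0\le\varepsilon\le1$, there is a planar problem of size $(n,q,K)$ in which every $\varepsilon$-optimal truss has at least $c\cdot B(n,q,K,\varepsilon)$ bars.*

*Proof.* An optimal truss is $(1/n)$-optimal, and $B(n,q,K,1/n)\ge nr$. So we may assume that $\varepsilon>0$. Let $B_1$ and $B_2$ be the two summands in (1.1). Let $\mathcal N$ be the largest number of bars which a planar problem of size $(n,q,K)$ forces on all its $\varepsilon$-optimal trusses. We write $\gtrsim$ for an inequality up to a positive absolute factor. It suffices to prove that $\mathcal N\gtrsim B_1$ and $\mathcal N\gtrsim B_2$.

*The first summand.* Take $n$ panels with $p=1$, placed and supported as in Lemma 5.1. They have $n$ degrees of freedom. Apply a single load which is nonzero at all $n$ movable nodes. Each of these nodes must meet a bar, so $\mathcal N\ge n/2$.

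Now let $p=\lfloor\min\{r/4,1/(24\varepsilon)\}\rfloor$. If $p=0$, then $B_1\le24n\le48\mathcal N$. Otherwise Lemma 5.2, with $g=\lfloor n/(4p)\rfloor\ge n/(8p)$, gives $\mathcal N\ge np/16\gtrsim B_1$.

*The second summand: trivial cases.* We always have $B_2\le\min\{n^2,Kq^2\}\le nr$. If $\varepsilon>1/18$, or $n<4$, or $\max\{q,\kappa\}<4$, then also $B_2\le18n/\varepsilon$, and hence $B_2\le18B_1$. We exclude these cases from now on.

*The second summand: a general estimate.* Suppose that an integer $s\ge1$ and a number $S$ satisfy (i) or (ii) of Lemma 5.3, and that
$$s\le\min\{(18\varepsilon)^{-2},\ n/4,\ \sqrt S\}.\tag{5.4}$$
Then $\bar p=\min\{\sqrt s/(18\varepsilon),\,n/4,\,\sqrt S\}$ is at least $s$. Put
$$p=s\lfloor\bar p/s\rfloor\ge\bar p/2,\qquad g=\big\lfloor\min\{n/(4p),\,S/p^2\}\big\rfloor\ge1.$$
Lemma 5.3 gives $\mathcal N\gtrsim\min\{np,S\}$. Since $n\sqrt S\ge\min\{n^2,S\}$, it follows that
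$$\mathcal N\gtrsim\min\{n^2,\ n\sqrt s/\varepsilon,\ S\}.\tag{5.5}$$

*The case $q\ge\kappa$.* Take
$$s=\big\lfloor\min\{q/4,(18\varepsilon)^{-2}\}\big\rfloor\ge1,\qquad S=Kqs/4.$$
Conditions (i) and (5.4) hold, and $s\gtrsim\min\{q,\varepsilon^{-2}\}$. By (5.5),
$$\mathcal N\gtrsim\min\Big\{n^2,\ \frac{n\sqrt q}\varepsilon,\ \frac n{\varepsilon^2},\ Kq^2,\ \frac{Kq}{\varepsilon^2}\Big\}\gtrsim B_2.$$

*The case $\kappa>q$.* Take
$$s=\big\lfloor\min\{\kappa/4,(18\varepsilon)^{-2},n/4\}\big\rfloor\ge1,\qquad S=4^{-s}K.$$
We have $\kappa\ge4$, $K=(n/\varepsilon)(e^\kappa-1)$, and $4^{-s}\ge e^{-\kappa/2}$. Hence
$$S\ge\frac n{2\varepsilon}e^{\kappa/2}\ge\frac{n\kappa^2}{16\varepsilon}\ge\max\Big\{s^2,\ \frac{n\sqrt\kappa}{2\varepsilon}\Big\}.$$
Thus (5.4) holds, and (5.5) gives
$$\mathcal N\gtrsim\min\Big\{n^2,\ \frac{n\sqrt\kappa}\varepsilon,\ \frac n{\varepsilon^2},\ \frac{n^{3/2}}\varepsilon\Big\}.$$
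The last entry is the geometric mean of the first and the third, so it can be omitted. What remains is at least $B_2/\sqrt2$. ∎

## 6. Examples.

*Example 1 (One ellipsoid).* Let $K=1$, so that $r=q$. Then $n^2\ge q^2$, and
$$\frac n\varepsilon\sqrt{q+\kappa}\ge\frac{q^{3/2}}\varepsilon\ge\min\{q^2,q/\varepsilon^2\}.$$
Thus (1.1) reduces to (1.2).

If moreover $q\le n^{2/3}$, then $\min\{q^2,q/\varepsilon^2\}\le n/\varepsilon$. The worst-case number of bars is then of order $n\min\{q,1/\varepsilon\}$ for every $\varepsilon\in(0,1]$. So for ellipsoids of moderate dimension, the factor $\varepsilon^{-2}$ in (2.3) can be replaced by $\varepsilon^{-1}$, and no further improvement in order is possible.

*Example 2 (The different regimes).* Table 6.1 compares (2.3) with (1.1) as $n\to\infty$, with constant factors omitted. A different term of (1.1) determines the answer in each row.

TABLE 6.1. *Worst-case number of bars.*

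| $K$ | $q$ | $\varepsilon$ | Bound (2.3) | Correct order | Deciding term |
|---|---|---|---|---|---|
| $1$ | $n^{0.6}$ | $n^{-0.3}$ | $n^{1.6}$ | $n^{1.3}$ | $n/\varepsilon$ |
| $1$ | $n^{0.9}$ | $n^{-0.3}$ | $n^{1.6}$ | $n^{1.5}$ | $r/\varepsilon^2$ |
| $1$ | $n^{0.9}$ | $n^{-0.5}$ | $n^{1.9}$ | $n^{1.8}$ | $Kq^2$ |
| $n^2$ | $n^{0.2}$ | $n^{-0.4}$ | $n^{1.8}$ | $n^{1.5}$ | $(n/\varepsilon)\sqrt{q+\kappa}$ |

## 7. Concluding remarks.

Theorems 4.2 and 5.4 together give the worst-case order of the number of bars for all $n,q,K,\varepsilon$. The two summands of (1.1) correspond to the two error terms in (4.4). The quadratic term involves all degrees of freedom, loaded or not, and costs $n/\varepsilon$ bars. The linear term involves only the displacements caused by the given loads, and its cost depends on their number and dimension.

The upper bound uses nothing about the vectors $b_i$. It therefore applies also to the design of experiments, where $A(t)$ is the information matrix and $c_f(t)$ is the variance of the estimate of a linear functional. There it bounds the number of support points of a nearly E-optimal design for one or several subsystems of parameters.

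The results have limits. The constant $C$ is large, and we make no claim about the practical performance of the procedure. Individual upper or lower bounds on the bar volumes are not preserved. The lower bounds concern the worst case and use thin panels with collinear nodes. Regular grids, or models in which new nodes may be added, could admit sparser designs, and the correct order for them is not determined here.
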